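# Approximating Minimal Actuator Placement under an Exact Energy Bound in Nearly Matrix-Multiplication Arithmetic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to actuate few states of an $n$-dimensional linear time-invariant system so that the set of states reachable with unit input energy has at least a prescribed volume. Tzoumas, Rahimian, Pappas and Jadbabaie approximate this problem with a data-dependent number of $O(n^5)$ greedy runs. Their solution may miss the prescribed volume, and their approximation ratio depends on the data. We give a randomized algorithm that uses one matrix exponential and an expected $\tilde O(n^\omega)$ further operations in exact real arithmetic, where $\omega$ is an admissible exponent for matrix multiplication. Up to logarithmic factors, this is the cost of one dense determinant. For every system matrix, finite horizon and feasible bound, the output meets the bound exactly. With probability at least $1-1/n$, its size is within a factor $\min\{\ln n,\ \ln(n/k^\star)+\ln\ln n\}+O(1)$ of the optimal size $k^\star$.

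## I. Introduction

A large network can often be made controllable with few actuators, yet the energy needed to steer it may be prohibitive. This motivates placement under a bound on $\log\det W_\Delta^{-1}$, where $W_\Delta$ is the controllability Gramian of the actuator set $\Delta$. Such a bound prescribes the volume reachable with unit energy. Checking it for one set already involves an $n\times n$ determinant, so the cost of searching among sets is a central obstacle.

The main theorem of Tzoumas, Rahimian, Pappas and Jadbabaie [1, Theorem 2] concerns the smallest $\Delta$ with $\log\det W_\Delta^{-1}\le E$. Given an error $c>0$, their algorithm guarantees $\log\det W_\Delta^{-1}\le E+c\tilde E$ with approximation ratio

$$O\Big(\log n+\max\Big\{\log\log\frac n{c\tilde E},\log\tilde E\Big\}+\log\frac1s\Big).$$

Here $\tilde E$ is a normalized version of $E$, and $s$ is the distance of $E$ from the least feasible bound. The algorithm takes $n$ Gramians as input and spends $O(n^5)$ operations on each step of a bisection whose length depends on the data.

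Our main contribution is to reduce the operation count to an expected $\tilde O(n^\omega)$, after one matrix exponential. This is $\tilde O(n^3)$ with classical matrix multiplication and $O(n^{2.38})$ with fast multiplication. The latter is smaller than the number of entries in the $n$ input Gramians of [1]. The algorithm also removes the error $c\tilde E$, and with high probability its ratio is at most $\ln n+O(1)$ for all data. The leading term matches the hardness threshold: by the reduction of Olshevsky [2] and the set cover bound of Dinur and Steurer [3], a ratio $(1-\alpha)\ln n$ is NP-hard for every fixed $\alpha>0$, even for controllability alone. As in [1], we count operations on real numbers. We make no claim about bit complexity or numerical stability.

The speedup has two sources. First, if about $k$ actuators are needed, polylogarithmically many gradient evaluations suffice to assess a random batch of nearly $k$ candidates. The whole selection then takes $\tilde O(n/k)$ evaluations. Second, these evaluations involve only $\tilde O(k)$ actuators, and the Lyapunov structure of the Gramian lets us perform each in $\tilde O(nk^{\omega-1})$ operations. The product is $\tilde O(n^\omega)$ for every $k$.

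The closest earlier algorithms rest on the submodularity of the log-determinant [4] and on Wolsey's covering bound [5]. Threshold and sampling variants of the greedy method [6], [7] need a nearly linear number of function values. With dense determinants, this gives about $n^{\omega+1}$ operations, and it leaves the numerical terms in Wolsey's bound in place. Recent work on selection for controllability is described in [8], [9]. We know of no earlier logarithmic approximation for this problem with $\tilde O(n^\omega)$ operations.

Several of our tools are borrowed. Capping costs and then repairing the solution follows work on non-metric $k$-median by Chrobak, Kenyon, Noga and Young [10] and by Young [11]. The dichotomy for random batches resembles adaptive sampling [12], and our scores discretize Aumann–Shapley prices [13]. The gain for small optima uses an observation familiar from Slavík's analysis of set cover [14]. The structured linear algebra is credited in the Appendix.

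Section II states the problems and the cost model. Section III develops the algorithm and proves the main result, Theorem 2. Section IV treats a cardinality constraint, and Section V concludes.

## II. Problem Formulation

*Notation.* Logarithms are natural, $\mathcal V=\{1,\dots,n\}$, $\nu=\ln n$ and $x_+=\max\{x,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $\preceq$ is the semidefinite order. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The symbol $\tilde O$ hides a fixed power of $\log n$ and nothing that depends on the data. We assume $n\ge16$, since smaller instances can be solved by enumeration.

### A. Model and Energy Metric

Consider $\dot x=Ax+Bu$ on $[0,\tau]$, where $A\in\mathbb R^{n\times n}$ is arbitrary, $0<\tau<\infty$, and $B=\operatorname{diag}(\mathbf 1_\Delta)$ for an actuator set $\Delta\subseteq\mathcal V$. Put

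$$W_i=\int_0^\tau e^{At}e_ie_i^Te^{A^Tt}\,dt,\qquad W(z)=\sum_iz_iW_i,\qquad W_\Delta=W(\mathbf 1_\Delta).$$

Each $W_i$ is nonzero and positive semidefinite, and $W_{\mathcal V}\succ0$. The system is controllable exactly when $W_\Delta\succ0$. For $z\in[0,1]^n$, define the *loss*

$$L(z)=\log\det W_{\mathcal V}-\log\det W(z)\in[0,\infty],\qquad L(\Delta)=L(\mathbf 1_\Delta).$$

Where the loss is finite, $\partial_iL(z)=-\operatorname{tr}(W(z)^{-1}W_i)$.

### B. Placement Problems and Cost Model

With $s=E+\log\det W_{\mathcal V}$, the bound $\log\det W_\Delta^{-1}\le E$ reads $L(\Delta)\le s$. The two problems of [1] are therefore

$$\text{minimize } |\Delta|\quad\text{subject to } L(\Delta)\le s,\tag{I}$$

$$\text{minimize } L(\Delta)\quad\text{subject to } |\Delta|\le r.\tag{II}$$

We call $\Delta$ *feasible* if $L(\Delta)\le s$, and write $k^\star$ for the value of (I). No set is feasible if $s<0$, and only $\mathcal V$ is feasible if $s=0$. Hence we assume $s>0$, and we put $\sigma=\min\{1,s/n\}$.

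An *operation* is an exact real arithmetic operation, comparison, scalar exponential or logarithm, or a biased coin flip.

**Definition 1 (Evaluation).** An *evaluation of width $K$* takes a set $N$ of $K$ actuators and a vector $z\in[0,1]^n$ that vanishes outside $N$ and has $W(z)\succ0$. It returns $L(z)$ and $\partial_iL(z)$ for all $i\in N$.

### C. Supermodular Functions

We use the following standard fact [1], [4]. It follows by integrating $\operatorname{tr}((X+tM)^{-1}M)$ over $t\in[0,1]$.

**Fact 1.** If $0\prec X\preceq X'$ and $M\succeq0$, then
$$\log\det(X'+M)-\log\det X'\le\log\det(X+M)-\log\det X.$$

Thus $f(S)=-\log\det(X+\sum_{i\in S}M_i)$ is non-increasing and supermodular whenever $X\succ0$ and all $M_i\succeq0$. Both properties pass to $(f-s)_+$ and to nonnegative combinations. They imply

$$\sum_{i\in O}\big(f(S)-f(S\cup\{i\})\big)\ge f(S)-f(S\cup O).\tag{1}$$

## III. Small Actuator Sets under an Exact Energy Bound

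We first replace (I) by an auxiliary problem whose solutions need at most one more actuator. We then solve it with few evaluations of small width, and finally bound the cost of those evaluations.

A common congruence of the $W_i$ does not change $L$. In the proofs of Sections III-A and III-B we therefore assume $W_{\mathcal V}=I$. For a set $S$, we write the eigenvalues of $W_S$ as $e^{-a_j}$, with $\infty\ge a_1\ge\dots\ge a_n\ge0$. Then $L(S)=\sum_ja_j$.

### A. A Multiscale Auxiliary Problem

The auxiliary problem of [1] adds a small multiple of the identity to the Gramian. We instead add multiples of the Gramians of a known feasible set $P$, which keeps the width small. We also use several multiples at once.

Let $\lambda_0=8\nu$, and call the numbers $2^j\lambda_0$, $j\ge0$, *scales*. Let $\bar\lambda$ be the least scale that is at least $8s$, and let $\Lambda$ be the set of scales in $(s/n,\bar\lambda]$. Then $|\Lambda|\le\log_2n+5$. Set

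$$\delta_{\lambda_0}=\sigma/2,\qquad \delta_\lambda=\lambda/16\quad(\lambda>\lambda_0),$$

so that $\delta_\lambda\le\lambda/16$ at every scale. Define

$$L_\lambda(S)=L\big(\mathbf 1_S+e^{-\lambda}\mathbf 1_{P\setminus S}\big),\qquad \Phi(S)=\sum_{\lambda\in\Lambda}\frac{(L_\lambda(S)-s)_+}{\delta_\lambda}.$$

The function $\Phi$ is finite, non-increasing and supermodular, and it vanishes on feasible sets. The auxiliary problem is

$$\text{minimize } |S|\quad\text{subject to } \Phi(S)\le1.\tag{I$'$}$$

A *gradient step* adds to $S$ an actuator $i\notin S$ that maximizes $\operatorname{tr}(W_S^{-1}W_i)$. It takes one evaluation of width $n$.

**Proposition 1.** If $0<L(S)<\infty$, a gradient step lowers $L$ by at least $\max\{a_1-\nu,\ L(S)/n\}$.

*Proof.* We have $\sum_{i\notin S}\operatorname{tr}(W_S^{-1}W_i)=\sum_j(e^{a_j}-1)$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, the decrease is at least $\ln\big(\frac1n\sum_je^{a_j}\big)$. Keeping only the first term gives one bound, and Jensen's inequality gives the other. ∎

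**Proposition 2 (Completion).** Let $S\neq\emptyset$ and $\Phi(S)\le m$ for an integer $m\ge1$. Then $S$ can be made feasible by adding at most $2m-1$ actuators. If $m=1$, then $L(S)<\infty$ and at most one gradient step makes $S$ feasible.

*Proof.* We may assume $m\le n$. Put
$$h_\lambda(a)=-\ln\big(e^{-a}+e^{-\lambda}(1-e^{-a})\big)\in[0,\lambda].$$
Then $h_\lambda(a)\ge\min\{a,\lambda\}-\ln2$. For finite $a$, also

$$a-h_\lambda(a)=\ln\big(1+e^{-\lambda}(e^a-1)\big)\le ae^{a-\lambda}.$$

Every scale $\lambda\le\bar\lambda$ satisfies

$$\sum_jh_\lambda(a_j)\le s+m\delta_\lambda.\tag{2}$$

Indeed, for $\lambda\in\Lambda$ the left side is at most $L_\lambda(S)$, because $W_{P\setminus S}\preceq I-W_S$. For $\lambda\le s/n$, it is at most $n\lambda\le s$.

It follows that $a_m\le\bar\lambda/2$. Otherwise the left side of (2) at $\bar\lambda$ would be at least $m(\bar\lambda/2-\ln2)>s+m\bar\lambda/16$. In particular, $L(S)<\infty$ when $m=1$.

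Let $b=\max\{a_m,4\nu\}$. Let $q$ be the number of indices $j\le m$ with $a_j\ge4\nu$, and put $U=\sum_{j>q}a_j$. Then $a_j\ge b$ for $j\le q$, and $a_j\le b$ for $j>q$. Let $\lambda$ be the least scale that is at least $2b$, so $\lambda<4b$ and $\lambda\le\bar\lambda$. The bounds on $h_\lambda$ turn (2) into

$$(1-n^{-4})U+q(b-\ln2)\le s+m\delta_\lambda.\tag{3}$$

Next we find a set $S'$ of at most $q$ actuators with

$$L(S\cup S')\le U+q\nu.\tag{4}$$

For $q=0$, take $S'=\emptyset$. Otherwise let the columns of $Y$ be orthonormal eigenvectors of $W_S$ corresponding to $a_1,\dots,a_q$. By the Cauchy–Binet formula, the polynomial $\det\big(\sum_{i\notin S}z_iY^TW_iY\big)$ has nonnegative coefficients. It is homogeneous of degree $q$ and has at most $(n-1)^q$ monomials. Its coefficients sum to $\prod_{j\le q}(1-e^{-a_j})\ge(1-n^{-4})^q$, so one of them is at least $n^{-q}$. Let $S'$ index the variables of that monomial. Expanding in principal minors in an eigenbasis of $W_S$ gives

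$$\det(W_S+W_{S'})\ge e^{-U}\det(Y^TW_{S'}Y)\ge e^{-U}n^{-q},$$

which is (4). When $m=q=1$, a gradient step achieves (4) by Proposition 1.

Since $b-\ln2-\nu\ge b/2$, inequalities (3) and (4) give

$$L(S\cup S')\le s+m\delta_\lambda+U/n^4-qb/2.$$

If $q=m$, the right side is at most $s$, because $\delta_\lambda<b/4$ and $U\le nb$.

If $q<m$, then $b=4\nu$, $\lambda=\lambda_0$ and $\delta_\lambda=\sigma/2$. Moreover, $U/n^4\le\sigma/2$. For $\sigma=1$ this follows from $U\le4n\nu$, and for $\sigma=s/n$ it follows from (3), which gives $U\le2s$. Thus $L(S\cup S')\le s+m\sigma$. While the set is infeasible, each gradient step lowers the loss by at least $s/n\ge\sigma$. Hence $m$ steps suffice, for a total of at most $q+m\le2m-1$ actuators. ∎

**Proposition 3 (Initialization).** Let $k^\star\le k\le n$, and let $S_0$ consist of $k$ actuators with the largest values of $\operatorname{tr}(W_{\mathcal V}^{-1}W_i)$. Then $\Phi(S_0)\le100n\nu$.

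*Proof.* Let $\Delta^\star$ solve (I). Since $1-e^{-a}\le\min\{1,a\}$,

$$\operatorname{tr}(I-W_{S_0})\le\operatorname{tr}(I-W_{\Delta^\star})\le\min\{n,s\}=n\sigma.$$

The matrix defining $L_\lambda(S_0)$ is $(1-e^{-\lambda})W_{S_0}+e^{-\lambda}W_{P\cup S_0}$. By Fact 1, replacing $W_{P\cup S_0}$ with $I$ raises its log-determinant by at most $L(P\cup S_0)\le s$. Concavity of the logarithm gives $h_\lambda(a)\le\lambda(1-e^{-a})$. Therefore

$$L_\lambda(S_0)-s\le\lambda\operatorname{tr}(I-W_{S_0})\le\lambda n\sigma.$$

The scale $\lambda_0$ thus contributes at most $16n\nu$ to $\Phi(S_0)$, and each other scale contributes at most $16n$. ∎

### B. Batch Selection for Problem (I′)

Computing one marginal gain per evaluation would be too slow. The next proposition scores a whole batch at once. Put $\epsilon=1/(20\nu)$.

**Proposition 4 (Batch Scores).** Let $S,R\subseteq\mathcal V$ and $g(Q)=\Phi(S)-\Phi(S\cup Q)$. With $O(\nu^3)$ evaluations of width $|P\cup S\cup R|$, one can compute numbers $y_i\ge0$, $i\in R$, such that

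$$\sum_{i\in Q}y_i\le g(Q)\quad\text{for all }Q\subseteq R,\tag{5}$$

$$\sum_{i\in R}y_i\ge(1-3\epsilon)g(R)-\epsilon/n,\tag{6}$$

$$y_i\ge(1-3\epsilon)\big(g(R)-g(R\setminus\{i\})\big)-\epsilon/n\quad\text{for all }i\in R.\tag{7}$$

*Proof.* Fix $\lambda\in\Lambda$ and let $z=\mathbf 1_S+e^{-\lambda}\mathbf 1_{P\setminus S}$. Put $X=W(z)$, $M_i=(1-z_i)W_i$ and $M_Q=\sum_{i\in Q}M_i$. Define

$$G(Q)=L_\lambda(S)-L_\lambda(S\cup Q)=\log\det(X+M_Q)-\log\det X.$$

Since $P$ is feasible, $G(Q)\le L_\lambda(S)\le s+n\lambda\le2n\lambda$.

We first construct a quadrature rule. For $Z\succ0$ and $M\succeq0$, let $\beta_j$ be the eigenvalues of $Z^{-1}M$, and set

$$\psi_{Z,M}(u)=e^{-u}\operatorname{tr}\big((Z+e^{-u}M)^{-1}M\big)=\sum_j\frac{\beta_j}{e^u+\beta_j}.$$

This function is non-increasing. Its integral over $[0,\infty)$ is
$$\mathcal I=\sum_j\ln(1+\beta_j)=\log\det(Z+M)-\log\det Z,$$
and $\psi_{Z,M}(0)\le\min\{n,\mathcal I\}$.

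Take $u_0=0$, $u_1=\epsilon\max\{1,\lambda/n^5\}$ and $u_{j+1}=(1+\epsilon)u_j$ for $j\ge1$. Stop at the first $J$ with $u_J\ge2n\lambda+\ln(1/\epsilon)$, so that $J=O(\nu^2)$. Write $\mathcal Q\psi=\sum_{j=1}^J(u_j-u_{j-1})\psi(u_j)$. We claim that if $\mathcal I\le2n\lambda$, then

$$(1-3\epsilon)\mathcal I-\zeta\le\mathcal Q\psi_{Z,M}\le\mathcal I,\qquad \zeta=16\epsilon\delta_\lambda/n^4.\tag{8}$$

Monotonicity gives the upper bound, and also $\mathcal Q\psi\ge(1+\epsilon)^{-1}\int_{u_1}^{u_J}\psi$. The integral over $[0,u_1]$ is at most $\epsilon\mathcal I$ if $u_1=\epsilon$. Otherwise $\lambda>n^5>\lambda_0$, and it is at most $nu_1=\zeta$. Finally, $1+\beta_j\le e^{2n\lambda}$, so the integral over $[u_J,\infty)$ is at most

$$\sum_j\beta_je^{-u_J}\le\epsilon\sum_j\frac{\beta_j}{1+\beta_j}\le\epsilon\mathcal I.$$

This proves (8).

Now define, for $i\in R$,

$$\ell_i(u)=e^{-u}\operatorname{tr}\big((X+e^{-u}M_R)^{-1}M_i\big).$$

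For a given $u$, one evaluation yields all the $\ell_i(u)$. Since inversion reverses the semidefinite order,

$$\sum_{i\in Q}\ell_i\le\psi_{X,M_Q},\qquad \sum_{i\in R}\ell_i=\psi_{X,M_R},\qquad \ell_i\ge\psi_{X+M_{R\setminus\{i\}},\,M_i}.\tag{9}$$

The three right sides have integrals $G(Q)$, $G(R)$ and $G(R)-G(R\setminus\{i\})$, respectively.

It remains to handle the truncation in $\Phi$. Let $D=(L_\lambda(S)-s)_+$ and $\bar G=\min\{G,D\}$, so the scale $\lambda$ contributes $\bar G/\delta_\lambda$ to $g$. Let $\gamma=\bar G(R)/G(R)$, with $\gamma=1$ if $G(R)=0$. Then $\gamma G(Q)\le\bar G(Q)$ for $Q\subseteq R$, with equality at $Q=R$. Consequently,

$$\gamma\big(G(R)-G(R\setminus\{i\})\big)\ge\bar G(R)-\bar G(R\setminus\{i\}).$$

By (8) and (9), the numbers $\gamma\,\mathcal Q\ell_i$ satisfy (5)–(7) with $\bar G$ in place of $g$ and $\zeta$ in place of $\epsilon/n$. Divide them by $\delta_\lambda$ and sum over $\Lambda$ to obtain $y_i$. The total additive error is $16\epsilon|\Lambda|/n^4\le\epsilon/n$. ∎

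**Algorithm 1** (batch selection).

*Input:* a feasible set $P$ and an integer $1\le k\le n$.

1. Set $S\leftarrow S_0$, the $k$ actuators with the largest $\operatorname{tr}(W_{\mathcal V}^{-1}W_i)$. If $\Phi(S)>100n\nu$, report failure.
2. Put $p=\epsilon k/(\nu n)$. While $\Phi(S)>1$, for at most $\lceil\ln(100n^3\nu)/(p\epsilon)\rceil$ rounds:
   - Put $\kappa=\min\{k,\ 3\Phi(S)+k/\nu\}$ and $\theta=(1-10\epsilon)\Phi(S)/\kappa$.
   - Draw $R$ by including each actuator independently with probability $p$.
   - Compute the scores of Proposition 4, and add $Q=\{i\in R:y_i\ge\theta\}$ to $S$.
3. Return $S$ if $\Phi(S)\le1$. Otherwise report failure.

**Theorem 1 (Size and Success Probability of Algorithm 1).** Algorithm 1 performs $\tilde O(n/k)$ evaluations. Throughout its execution,

$$|S|\le\Big(k-\frac12\Big)\ln\frac{n\nu}k+O(k).\tag{10}$$

If $k\ge k^\star$, it fails with probability at most $n^{-2}$.

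*Proof.* There are $O(n\nu^4/k)$ rounds, which gives the number of evaluations.

We next prove (10). Let $\Phi$ and $\Phi'$ be the values of the potential before and after a round. By (5),

$$\Phi-\Phi'\ge\theta|Q|.\tag{11}$$

In particular, $|Q|\le\kappa/(1-10\epsilon)\le2k$.

In a round with $\Phi'\ge k$ we have $\kappa=k$. Hence $\Phi'\le(1-x)^{|Q|}\Phi$, where $x=(1-10\epsilon)/k$. Since $-1/\ln(1-x)\le1/x-1/2$ and $1/x\le k(1+1/\nu)$, these rounds add at most

$$\Big(k+\frac k\nu-\frac12\Big)\ln\frac{100n\nu}k=\Big(k-\frac12\Big)\ln\frac{n\nu}k+O(k)$$

actuators. In a round with $k>\Phi\ge\Phi'\ge1$, inequality (11) gives

$$|Q|\le6(\Phi-\Phi')+\frac{2k}\nu\ln\frac\Phi{\Phi'}.$$

These rounds add at most $8k$ actuators in total. At most two rounds remain, those in which the potential crosses $k$ or $1$. This proves (10).

Now let $k\ge k^\star$. Step 1 succeeds by Proposition 3. Condition on the state at the start of a round, where $\Phi>1$. There is a set $O$ with $|O|\le\kappa$ and $\Phi(S\cup O)=0$. If $\kappa=k$, take an optimal solution of (I). Otherwise apply Proposition 2 and use $2\lceil\Phi\rceil-1\le3\Phi$.

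We claim that

$$\mathbb E\,g(Q)\ge p\epsilon\Phi.\tag{12}$$

By (5), $g(Q)\ge\sum_{i\in R}(y_i-\theta)_+$. We distinguish two cases.

Suppose $\mathbb E\,g(R)\ge5\epsilon\Phi$. Since $\kappa\ge k/\nu$, we have $\theta\,\mathbb E|R|\le\epsilon\Phi$. Then (6) gives

$$\mathbb E\,g(Q)\ge5\epsilon(1-3\epsilon)\Phi-\epsilon/n-\epsilon\Phi\ge\epsilon\Phi.$$

Suppose instead that $\mathbb E\,g(R)<5\epsilon\Phi$. Independence and monotonicity give

$$\mathbb E\big[\mathbf 1_{i\in R}\big(g(R)-g(R\setminus\{i\})\big)\big]\ge p\,\mathbb E\big[g(R\cup\{i\})-g(R)\big].$$

By (1), the right sides sum over $i\in O$ to at least $p(\Phi-\mathbb E\,g(R))\ge p(1-5\epsilon)\Phi$. Using (7), we obtain

$$\mathbb E\,g(Q)\ge\mathbb E\sum_{i\in R\cap O}(y_i-\theta)\ge p\big[(1-8\epsilon)\Phi-\epsilon-\theta\kappa\big]\ge p\epsilon\Phi.$$

This proves (12). After $t$ rounds, therefore,
$$\mathbb E\big[\Phi(S)\mathbf 1_{\Phi(S)>1}\big]\le100n\nu(1-p\epsilon)^t.$$
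At the round limit, this bounds the failure probability by $n^{-2}$. ∎

### C. The Algorithm for Problem (I)

So far we have used only that the $W_i$ are positive semidefinite. Their Gramian structure enters through the following proposition, proved in the Appendix.

**Proposition 5 (Cost of an Evaluation).** For every $A$ and $\tau$, after one $2n\times2n$ matrix exponential and $\tilde O(n^\omega)$ operations, $\log\det W_{\mathcal V}$ is known and each evaluation of width $K$ takes $\tilde O(nK^{\omega-1})$ operations.

To benefit from this bound, Algorithm 1 needs a feasible set $P$ not much larger than $k$. We obtain one by lowering $k$ gradually and passing each solution to the next run.

**Algorithm 2** (for Problem (I)).

1. Set $P\leftarrow\mathcal V$ and $k\leftarrow n$.
2. While $k\ge1$:
   - Run Algorithm 1 on $(P,k)$. If it fails, leave the loop.
   - If its output is infeasible, apply one gradient step. Let $P$ be the resulting set.
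   - Set $k\leftarrow\lfloor k/(1+1/\nu)\rfloor$.
3. Return the smallest set $P$ encountered.

**Theorem 2 (Approximation Ratio and Complexity of Algorithm 2).** There is an absolute constant $c_0$ such that the following holds for every $A$, every finite horizon and every $E>\log\det W_{\mathcal V}^{-1}$. The output $\Delta$ of Algorithm 2 always makes the system controllable and satisfies

$$\log\det W_\Delta^{-1}\le E.$$

With probability at least $1-1/n$,

$$|\Delta|\le\Gamma(k^\star):=\Big(k^\star-\frac12\Big)\ln\frac{n\ln n}{k^\star}+c_0k^\star,\tag{13}$$

and hence

$$\frac{|\Delta|}{k^\star}\le\min\Big\{\ln n,\ \ln\frac n{k^\star}+\ln\ln n\Big\}+O(1).\tag{14}$$

The algorithm uses one $2n\times2n$ matrix exponential and an expected $\tilde O(n^\omega)$ operations in the model of Section II-B.

*Proof.* By Proposition 2 and induction, every set $P$ is feasible. This gives the energy bound, and with it controllability.

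There are at most $n$ runs. By Theorem 1, all runs with $k\ge k^\star$ succeed with probability at least $1-1/n$. The last such $k$ satisfies $k<(1+1/\nu)k^\star$, so (10) implies (13).

The second bound in (14) is immediate, and so is the first when $k^\star\ge\nu$. When $k^\star<\nu$, inequality (13) gives

$$\frac{|\Delta|}{k^\star}\le\nu+\ln\frac\nu{k^\star}-\frac\nu{2k^\star}+c_0\le\nu+c_0.$$

For the complexity, consider a run with parameter $k$. Either it is the first run, or the preceding parameter was at most $4k$. Thus $|P|=O(k\nu)$ and $|S|=O(k\nu)$ by (10). Also $\mathbb E|R|^2=O(k^2)$. Since $\omega-1\le2$, the width $K$ in each round satisfies $\mathbb EK^{\omega-1}=\tilde O(k^{\omega-1})$. By Theorem 1 and Proposition 5, the rounds of this run have expected cost

$$\tilde O\Big(\frac nk\cdot nk^{\omega-1}\Big)=\tilde O(n^2k^{\omega-2})\le\tilde O(n^\omega).$$

The initialization and the gradient step use evaluations of width at most $n$, at cost $\tilde O(n^\omega)$. The number of runs is $O(\nu^2)$, which completes the proof. ∎

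## IV. Matching the Best Actuator Set of a Given Cardinality

A search over $s$ extends the result to Problem (II), with a logarithmic factor more actuators and no loss in volume. Let $r<n$, and assume that some set of $r$ actuators makes the system controllable. No such set needs to be known. Let $s_r$ be the value of (II), and let $s_0=\min_i\operatorname{tr}(W_{\mathcal V}^{-1}W_i)>0$. Since $L(\Delta)\ge\sum_{i\notin\Delta}\operatorname{tr}(W_{\mathcal V}^{-1}W_i)$, we have $s_r\ge s_0$.

**Corollary 1.** Under these assumptions, with probability at least $1-1/n$, one can find $\Delta$ with $L(\Delta)\le s_r$ and $|\Delta|\le\Gamma(r)+1$ using $O\big((\log n+\log\log(4s_r/s_0))^2\big)$ calls to Algorithm 2 and one gradient step.

*Proof.* To perform the $j$th test, at a value $s$, call Algorithm 2 independently $j+1$ times. Accept if some output has size at most $\Gamma(r)$. The function $\Gamma$ is increasing on $[1,n]$. Hence the probability that any test with $s\ge s_r$ is rejected is at most $\sum_{j\ge1}n^{-j-1}\le1/n$. Assume that none is.

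Test $s=s_02^{2^l}$ for $l=0,1,\dots$ until a value $s^+$ is accepted, and put $s^-=s_0$. Then bisect on $\ln s$, replacing $s^+$ after an acceptance and $s^-$ after a rejection. This preserves $s^-\le s_r$. After $O(\log n+\log\log(4s_r/s_0))$ tests, $s^+\le(1+1/n)s^-$.

If the last accepted set has positive loss, apply a gradient step. By Proposition 1, the loss becomes at most $(1-1/n)(1+1/n)s_r\le s_r$. ∎

## V. Concluding Remarks

In exact real arithmetic, an actuator set that meets a reachable-volume bound, and is with high probability within $\ln n+O(1)$ of the minimum size, can be found at nearly the cost of one dense determinant. The result requires neither stability nor any assumption on the spectrum of $A$.

The logarithmic factors are large, and the Appendix uses changes of basis that can be ill-conditioned. Whether a numerically stable algorithm can attain a similar operation count remains open.

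## Appendix: Computational Complexity of an Evaluation

We prove Proposition 5, with notation local to this appendix. Multiplication, division with remainder and multipoint evaluation of polynomials take nearly linear time [15]. We also use the following result of Bostan, Jeannerod, Mouilleron and Schost [16], which builds on [17].

**Fact 2.** Let $x_1,\dots,x_d,y_1,\dots,y_d$ be distinct reals, and let $G,H,Y\in\mathbb R^{d\times\alpha}$ with $\alpha\le d$. Given these data, the product of the Cauchy-like matrix $\big[(GH^T)_{ab}/(x_a-y_b)\big]$ with $Y$ can be computed in $d\alpha^{\omega-1}(\log 2d)^{O(1)}$ operations, up to a constant factor.

### A. Preprocessing

Storjohann's algorithm [18] computes, in $\tilde O(n^\omega)$ operations, a matrix $J$ and the Frobenius form

$$C=JAJ^{-1}=\operatorname{diag}(C_1,\dots,C_m).$$

Here $C_a$ is the companion matrix of a monic polynomial $\chi_a$ of degree $d_a$, and $\chi_{a+1}$ divides $\chi_a$. Identify the $a$th block of coordinates with $\mathbb R[x]/(\chi_a)$, so that $C_a$ is multiplication by $x$. Identify matrix blocks with polynomials in $x$ and $y$, where powers of $x$ index rows.

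Let $\eta_a(x,t)=e^{C_at}1$, and put

$$M_{ab}(x,y)=\int_0^\tau\eta_a(x,t)\eta_b(y,t)\,dt.$$

These are the blocks of a single Gramian of $C$, whose input vector is the polynomial $1$ in every block. Van Loan's formula [19] gives this Gramian and $e^{C\tau}$ from one $2n\times2n$ exponential and one matrix product. We also store $g_i=Je_i$, with blocks $g_{ai}(x)$, and $\hat g_i=e^{C\tau}g_i$.

### B. A Cauchy-like Representation

Consider an evaluation at $z$ on a set $N$ of size $K$, and let $\hat W=JW(z)J^T\succ0$. The set $N$ makes the system controllable, so $K$ is at least the largest geometric multiplicity of $A$. That multiplicity is $m$. Integrating the derivative of the Gramian's integrand gives

$$C\hat W+\hat WC^T=\sum_{i\in N}z_i(\hat g_i\hat g_i^T-g_ig_i^T).\tag{15}$$

This equation alone need not determine $\hat W$. We therefore first compute the last column of every block of $\hat W$.

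Group the block indices into $O(\log n)$ classes according to $\lfloor\log_2d_a\rfloor$. Fix two classes, and let $a'$ and $b'$ be their first indices. For $a$ in the first class, $\chi_a$ divides $\chi_{a'}$ and $\eta_a\equiv\eta_{a'}\pmod{\chi_a}$. The same holds for $b$ in the second class. Therefore

$$\hat W_{ab}\equiv\sum_{i\in N}z_i\,g_{ai}(x)g_{bi}(y)M_{a'b'}(x,y)\pmod{\chi_a(x),\chi_b(y)}.\tag{16}$$

We have $x\eta_a=\partial_t\eta_a+c_a(t)\chi_a$, where $c_a(t)$ is the coefficient of $x^{d_a-1}$ in $\eta_a$. This gives the polynomial identity

$$(x+y)M_{a'b'}=\eta_{a'}(x,\tau)\eta_{b'}(y,\tau)-1+\chi_{a'}(x)v(y)+v'(x)\chi_{b'}(y),$$

where $v$ and $v'$ are the last row and last column of $M_{a'b'}$. Write its right side as $\sum_{l=1}^4p_l(x)q_l(y)$, and let $w_{bil}=g_{bi}q_l\bmod\chi_b$.

For a polynomial $f$, the coefficient of $y^{d_b-1}$ in $f\bmod\chi_b$ is the sum of the residues of $f/\chi_b$ at the roots of $\chi_b$. If $\chi_b(-x)\ne0$, the function

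$$y\mapsto\frac{w_{bil}(y)}{(x+y)\chi_b(y)}$$

is $O(|y|^{-2})$ at infinity. Its residues at those roots therefore sum to $-w_{bil}(-x)/\chi_b(-x)$. By (16), the last column of $\hat W_{ab}$ is

$$\Big(-\frac1{\chi_b(-x)}\sum_{l=1}^4p_l(x)\sum_{i\in N}z_i\,g_{ai}(x)\,w_{bil}(-x)\Big)\bmod\chi_a(x),\tag{17}$$

where the division by $\chi_b(-x)$ is an exact polynomial division.

Computing all the $w_{bil}$ takes $\tilde O(nK)$ operations. For each $l$, the inner sums in (17) form a product of two polynomial matrices with inner dimension $K$. Split their entries into pieces of $\lceil n/K\rceil$ coefficients. Since $\sum_ad_a=n$ and $m\le K$, this produces matrices with $O(K)$ rows and columns and degree less than $\lceil n/K\rceil$. Their product costs $\tilde O(nK^{\omega-1})$. The remaining work in (17) costs $\tilde O(d_a+d_b)$ per pair $(a,b)$, hence $\tilde O(nK)$ in total.

After treating all pairs of classes, we know $\hat WV$, where $V$ consists of the $m$ unit vectors at the ends of the blocks.

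Let $C_0$ be the companion matrix of $\prod_{j=1}^n(x-j)$. It differs from $C$ only in the columns at the ends of the blocks, so $C=C_0+UV^T$ with $U=(C-C_0)V$. By (15),

$$C_0\hat W+\hat WC_0^T=\sum_{i\in N}z_i(\hat g_i\hat g_i^T-g_ig_i^T)-U(\hat WV)^T-(\hat WV)U^T.$$

The right side is $G_0\Sigma G_0^T$, where $G_0$ has $\alpha=2K+2m\le4K$ known columns, and $\Sigma$ is symmetric with at most one nonzero entry per row.

Let $T$ be the Vandermonde matrix of evaluation at $1,\dots,n$, and let $D=\operatorname{diag}(1,\dots,n)$. Then $TC_0=DT$, so $X=T\hat WT^T\succ0$ satisfies

$$DX+XD=G\Sigma G^T,\qquad G=TG_0.\tag{18}$$

Multipoint evaluation gives $G$ in $\tilde O(nK)$ operations. Moreover, $\det X=\det(TJ)^2\det W(z)$, and the constant factor can be computed in preprocessing.

### C. The Determinant and Its Derivatives

We use the divide-and-conquer method of Morf [20] and Bitmead and Anderson [21], with explicit generators as in [22]. The recursion computes $\det X$ and $X^{-1}G$ from (18).

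At sizes up to $2\alpha$, form the matrix and use dense block elimination, at cost $O(\alpha^\omega)$. Otherwise split the indices into halves and proceed as follows.

1. Recursively compute $\det X_{11}$ and $Y_1=X_{11}^{-1}G_1$.
2. Put $G'=G_2-X_{21}Y_1$. Multiplying (18) by $[-X_{21}X_{11}^{-1},\ I]$ and its transpose shows that the Schur complement $X'\succ0$ satisfies $D_2X'+X'D_2=G'\Sigma G'^T$. Recursively compute $\det X'$ and $Y_2=X'^{-1}G'$.
3. Return $\det X=\det X_{11}\det X'$ and
$$X^{-1}G=\begin{bmatrix}Y_1-X_{11}^{-1}X_{12}Y_2\\ Y_2\end{bmatrix}.$$

By (18), the matrices $X_{12}$ and $X_{21}$ are Cauchy-like with nodes $x_a=a$ and $y_b=-b$. So is $X_{11}^{-1}$, because $D_1X_{11}^{-1}+X_{11}^{-1}D_1=Y_1\Sigma Y_1^T$. Each recursive call thus makes three uses of Fact 2, padded with a zero row or column if necessary. The total cost is $\tilde O(nK^{\omega-1})$. The case $z=\mathbf 1_{\mathcal V}$ gives $\log\det W_{\mathcal V}$.

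Apart from the uses of Fact 2, the computation is a straight-line program in $(z_i)_{i\in N}$. Its polynomial divisors do not depend on $z$, and its pivots are positive. Reverse-mode differentiation, as in the theorem of Baur and Strassen [23], therefore gives all $K$ partial derivatives at a constant multiple of the cost.

The uses of Fact 2 can be differentiated as single steps. Pairing the output of one with a matrix $Z$ gives

$$\sum_{a,b}\frac{(GH^T)_{ab}(ZY^T)_{ab}}{x_a-y_b},$$

and the gradients of this expression in $G$, $H$ and $Y$ are again products of the kind covered by Fact 2. This proves Proposition 5. ∎
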